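# Relaxed alternating CQ algorithms need not converge strongly for linear equations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating projections onto two closed subspaces of a Hilbert space converge in norm. We show that this fails when the projections are relaxed to subgradient half-spaces, even for quadratic constraint functions. For each of the relaxed alternating CQ algorithms of Moudafi and of Yu and Wang, we construct a consistent linear split equality problem, with a constraint written as $\|Dx\|^2\le0$, and an orbit that converges weakly but not strongly. For every relaxation parameter in $(0,2)$, we also construct two nonnegative quadratic forms for which alternating subgradient projections have such an orbit. In the opposite direction, we add an arbitrary positive constant to the denominators in the algorithm of Yu and Wang. The resulting method has no anchor, and it converges strongly whenever the constraint functions are symmetric about a solution and have subdifferentials that are bounded on bounded sets.

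**MSC:** 47J25; 65J10; 65J15; 90C25

**Keywords:** Split equality problem; Relaxed CQ algorithm; Subgradient projection; Strong convergence; Counterexample

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [15] is to

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$

For $B=I$ this is the split feasibility problem of Censor and Elfving [6], for which Byrne [5] devised the CQ algorithm.

Often $C=\{c\le0\}$ and $Q=\{q\le0\}$ for continuous convex functions $c$ and $q$, and exact projections are not available. Following Yang [21], one then uses the half-spaces

$$C_n=\{x\mid c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y\mid q(y_n)+\langle\eta_n,y-y_n\rangle\le0\}, \tag{1.2}$$

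where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(y_n)$. Moudafi [14] proposed the iteration

$$\begin{cases}x_{n+1}=P_{C_n}(x_n-\gamma A^*(Ax_n-By_n)),\\ y_{n+1}=P_{Q_n}(y_n+\gamma B^*(Ax_{n+1}-By_n)),\end{cases} \tag{1.3}$$

with $\gamma>0$ and $\gamma\max(\|A\|^2,\|B\|^2)<1$. Yu and Wang [22] proposed

$$\begin{cases}x_{n+1}=x_n-\tau[(x_n-P_{C_n}x_n)+A^*(Ax_n-By_n)],\\ y_{n+1}=y_n-\tau[(y_n-P_{Q_n}y_n)-B^*(Ax_{n+1}-By_n)],\end{cases} \tag{1.4}$$

with $\tau>0$ and $\tau(1+\max(\|A\|^2,\|B\|^2))<1$. Both converge weakly if the SEP is consistent and the subdifferentials are bounded on bounded sets. Moudafi asked for a strongly convergent alternating algorithm, and Yu and Wang obtained one by adding a Halpern anchor to (1.4).

It remains to understand when the anchor can be omitted. Hundal [8] showed that alternating projections onto general convex sets may converge only weakly; see [1, 4] for recent related examples. On the other hand, alternating projections converge strongly for subspaces, by von Neumann's theorem [20], and for symmetric convex sets, by a theorem of Bruck and Reich [3]. Relaxed projections need not be linear or nonexpansive, so these theorems do not apply to them.

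**Question 1.1** Do the relaxed algorithms converge strongly when $c$ and $q$ are even? Do they at least when $c$ and $q$ are nonnegative quadratic forms, so that (1.1) is a system of linear equations?

We know of no earlier answer. We prove that it is negative for both algorithms, already in the quadratic case with $B=0$ (Theorem 4.2). We also treat the direct analogue of von Neumann's iteration. Write

$$U_cx=x-\rho\,\frac{c(x)^+}{\|\xi\|^2}\,\xi,\qquad \xi\in\partial c(x),\quad 0<\rho<2, \tag{1.5}$$

for Polyak's step [17], with $U_cx=x$ if $c(x)\le0$. The iteration $x_{n+1}=U_qU_cx_n$ is the cyclic subgradient projection method [7]; steps of this type are also used for ill-posed systems [13]. Theorem 4.3 shows that it can fail to converge in norm for two quadratic forms.

Two positive results locate the cause. For problems symmetric about a solution, (1.4) becomes strongly convergent once a positive constant is added to its denominators (Theorem 5.2). For a single even function, (1.5) needs no such change (Proposition 5.3). Both results assume subdifferentials that are bounded on bounded sets.

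Several earlier ideas enter the proofs. Turning a vector through infinitely many right angles by means of nested subspaces is due to Paszkiewicz [16], and was developed in [11, 12]. Those constructions use at least three projections in a freely chosen, nonperiodic order. Here the order is fixed, so the irregularity has to come from the stepsize rule. Irregular behavior of adaptive gradient stepsizes is well documented [19]. We steer it by means of an extra coordinate, so that the stepsizes follow a recursive pattern of long and short steps like that of Kelner et al. [10]. The positive results adapt arguments of Bruck [2] and Jones [9].

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the projection onto a closed convex set $K$, and $t^+=\max(t,0)$. If $\xi_n\ne0$, then

$$P_{C_n}w=w-\frac{(c(x_n)+\langle\xi_n,w-x_n\rangle)^+}{\|\xi_n\|^2}\,\xi_n. \tag{2.1}$$

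A *positive* operator is a bounded, self-adjoint, positive semidefinite linear operator $G$. We put $\|z\|_G=\langle Gz,z\rangle^{1/2}$. By the Cauchy–Schwarz inequality,

$$|\langle Gz,w\rangle|\le\|z\|_G\|w\|_G,\qquad \|Gz\|^2\le\|z\|_G\|Gz\|_G. \tag{2.2}$$

**Lemma 2.1** ([18]) *Every continuous self-map of a countable product of compact intervals, with the product topology, has a fixed point.*

**Lemma 2.2** *Let $\{w_n\}$ be a sequence in a Hilbert space such that $\{\|w_n\|\}$ converges, and let $\{E_k\}$ be nonnegative and summable. Suppose that, for infinitely many $n$,*

$$|\langle w_k-w_{k+1},w_n\rangle|\le E_k\quad\text{for all }k<n.$$

*Then $\{w_n\}$ converges strongly.*

*Proof* For such an $n$ and any $m\le n$,

$$\|w_m-w_n\|^2=\|w_m\|^2-\|w_n\|^2-2\langle w_m-w_n,w_n\rangle\le\|w_m\|^2-\|w_n\|^2+2\sum_{k\ge m}E_k.$$

Comparing $w_m$ and $w_{m'}$ with the same $w_n$ shows that the sequence is Cauchy. □

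## 3 A linear recursion without strong convergence

For the quadratic problems of Section 4, the relaxed algorithms lead to recursions

$$z_{n+1}=z_n-h_nTz_n-g_nFz_n \tag{3.1}$$

with positive operators $T$ and $F$. We first regard $h_n$ and $g_n$ as free parameters. It is essential that they only need to be prescribed roughly.

**Definition 3.1** Let $M\ge2$, and let $\Lambda_r\ge M$ ($r\ge0$) be numbers, called *heights*. A sequence $\{(h_n,g_n)\}_{n\ge0}$ is *admissible* if the steps $n=0,1,\dots$ are divided into consecutive nonempty intervals, called *pulses*, such that for every $r$:

1. the $r$th pulse has at most $M\log\Lambda_r$ steps;
2. $\Lambda_r/M\le h_n\le\Lambda_r$ at its first step, and $0\le h_n\le1$ at its other steps;
3. $0\le g_n\le M$ at all its steps, and $g_n\ge1$ at one of them at least.

**Proposition 3.2** *Let $M\ge2$ and $0<\mu<1$. There exist a separable Hilbert space $H$, injective compact positive operators $T,F$ on $H$ of norm less than $\mu$, a unit vector $z_0$, and heights $\{\Lambda_r\}$ with the following property. For every admissible sequence, the solution of (3.1) satisfies, for $G\in\{T,F\}$:*

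(i) *$z_n\rightharpoonup0$, $\|z_n\|\ge\frac12$, and $h_n\|z_n\|_T^2+g_n\|z_n\|_F^2\to0$;*

(ii) *$h_n\|Tz_n\|_G+g_n\|Fz_n\|_G\le\|z_n\|_G/M$;*

(iii) *$\|z_n\|_G^2\le2\|z_m\|_G^2$ whenever $m$ and $n$ lie in the same pulse or in adjacent pulses.*

*Proof* Let $j_0$ be a large integer, depending only on $M$ and $\mu$, and put $k_0=j_0^3$. The indices $k,l$ run over the integers $\ge k_0$. Constants in $O(\cdot)$ depend only on $M$. Each asymptotic inequality below holds for all the indices concerned once $j_0$ is large enough. The proof has five steps.

*Step 1. We construct the operators.* For $j\ge j_0$, the $j$th *block* is $J_j=\{k\mid j^3\le k<(j+1)^3\}$. Let $N_j$ be its cardinality. Take an orthonormal family $\{e_j\}\cup\{e'_k\}$, and for $k=j^3+i\in J_j$ define the unit vector

$$v_k=\sqrt{1-k^{-2}}\Big(\cos\frac{\pi i}{2N_j}\,e_j+\sin\frac{\pi i}{2N_j}\,e_{j+1}\Big)+\frac1k\,e'_k.$$

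Since $N_j>k^{2/3}$,

$$\langle v_k,v_{k+1}\rangle\ge1-3k^{-4/3}. \tag{3.2}$$

Let $H$ be the closed span of the $v_k$. The functionals $\varphi_k(z)=k\langle z,e'_k\rangle$ satisfy $\|\varphi_k\|\le k$, $\varphi_k(v_k)=1$, and $\varphi_k(v_l)=0$ for $l\ne k$. For every finite index set $E$ and $z\in H$,

$$z-\sum_{l\in E}\varphi_l(z)v_l\in\overline{\operatorname{span}}\{v_l\mid l\notin E\}, \tag{3.3}$$

as one sees first for finite combinations and then by continuity. Hence the subspace in (3.3) equals $\bigcap_{l\in E}\ker\varphi_l$ and has codimension $|E|$.

We list the indices in two ways:

- in the order $J_{j_0+1},J_{j_0},J_{j_0+3},J_{j_0+2},\dots$, each block increasingly;
- in the order $J_{j_0},J_{j_0+2},J_{j_0+1},J_{j_0+4},J_{j_0+3},\dots$, each block decreasingly.

Let $a(k)$ and $b(k)$ be the positions of $k$ in these lists, counted from $k_0$. Each lies in the block of $k$ or in an adjacent block, so each equals $k+O(k^{2/3})$. Put

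$$W_l=\overline{\operatorname{span}}\{v_k\mid a(k)\ge l\},\qquad W'_l=\overline{\operatorname{span}}\{v_k\mid b(k)\ge l\}.$$

Two adjacent blocks are interchanged in exactly one list. Thus, for $k\in J_j$, an index $l$ comes after $k$ in both lists if and only if $l\ge(j+2)^3$. Consequently,

$$V_k:=W_{a(k)}\cap W'_{b(k)}=\mathbb Rv_k\oplus\overline{\operatorname{span}}\{v_l\mid l\ge(j+2)^3\}. \tag{3.4}$$

Both $v_k$ and $v_{k+1}$ are orthogonal to the second summand.

For $k\in J_j$ and $l\ge(j+3)^3$, the vector $v_k$ is orthogonal to $W_l$ and $W'_l$. So each of these two chains decreases from $H$ to $\{0\}$, one dimension at a time. Choose orthonormal bases $\{u_l\}$ and $\{u'_l\}$ of $H$ with $u_l\in W_l\ominus W_{l+1}$ and $u'_l\in W'_l\ominus W'_{l+1}$. Define

$$Tu_l=t_lu_l,\quad t_l=e^{-2l^3},\qquad Fu'_l=f_lu'_l,\quad f_l=e^{-l^3}.$$

If the block number of $l'$ exceeds that of $l$ by at least three, then $W_{l'}\subseteq W'_{l+1}$ and $W'_{l'}\subseteq W_{l+1}$. Hence $\langle u_l,u'_{l'}\rangle=0$ unless the block numbers differ by at most two.

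It follows that $\|Fu_l\|\le\exp(-l^3+O(l^{8/3}))$, and that $Fu_l$ is a combination of those $u_{l'}$ whose block number differs from that of $l$ by at most four. There are $O(l^{2/3})$ such $l'$, and they satisfy $l'^3=l^3+O(l^{8/3})$. Therefore

$$M\sum_{l'}|\langle Fu_l,u_{l'}\rangle|\,e^{100|l^3-l'^3|}\le\omega_l:=e^{-0.99\,l^3}. \tag{3.5}$$

The same reasoning applies to $Tu'_l$. So, if $(G,w_l)$ stands for either $(T,u_l)$ or $(F,u'_l)$,

$$\|Tw_l\|_G\le e^{-2l^3+O(l^{8/3})}\|w_l\|_G,\qquad\|Fw_l\|_G\le e^{-l^3+O(l^{8/3})}\|w_l\|_G. \tag{3.6}$$

*Step 2. We choose the heights.* Define finite lists $\Omega_l$ of heights as follows. The list $\Omega_{k_0}$ is empty, and $\Omega_{l+1}$ is $\Omega_l$ followed by $l^3$ copies of $(1/t_l,\Omega_l)$. A pulse belonging to an entry $1/t_l$ is said to have *level* $l$.

For $k\ge2k_0$, put

$$\Theta_k=\frac{f_{b(k)}}{t_{a(k)}}=e^{k^3+O(k^{8/3})},\qquad R_k=\Big\lceil\frac{e^{-k^2}}{f_{b(k)}}\Big\rceil.$$

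Let $I=I(k)$ be the largest index with $t_I\Theta_k>1$. Then $k_0\le I$ and $I+1\le0.8k$. A *cycle* is the list $(\Theta_k,\Omega_{I+1})$; its first pulse is assigned the level $I+1$. *Stage* $k$ consists of $R_k$ cycles. The sequence $\{\Lambda_r\}$ is the concatenation of the stages $k=2k_0,2k_0+1,\dots$, and $z_0=v_{2k_0}$.

Fix an admissible sequence. A pulse of level $i$ has height at most $1/t_i$, and so has at most $2Mi^3$ steps. The list $\Omega_{l+1}$ has fewer than $(l^3+1)^l$ entries, so it takes at most $e^{l^{3/2}}$ steps. A cycle of stage $k$ takes at most $e^{k^{3/2}}$ steps, and $h_n\le\Theta_k$ throughout that stage.

*Step 3. We bound the coordinates that long steps amplify.* Put $X_l(n)=|\langle z_n,u_l\rangle|$. We claim that if $n$ is a step of stage $k$, and $\|z_m\|\le1$ for all $m\le n$, then

$$\Big(\sum_{l\le0.9k}X_l(n)^2\Big)^{1/2}\le e^{-8k^3}. \tag{3.7}$$

Within stage $k$, let $L=0.95k$, $\Delta_l=(l+1)^3-l^3$ and $\alpha=\Theta_ke^{-2L^3}/(2M)\le1$. We compare $X_l(n)$ with

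$$Z_l(n)=\exp\Big(\sigma(n)-100(L^3-l^3)^++\sum_{l\le l'\le I}\delta_{l'}(n)\Big).$$

At the start of the stage, $\sigma=k^3$ and all $\delta_l=0$. At each step of a pulse of level $i$, these numbers are updated as follows.

- If it is the first step of the pulse, increase $\delta_l$ by $3\Delta_l$ for every $l<i$. Also replace $\delta_i$ by $(\delta_i-1/M)^+$ if $i\le I$, and replace $\sigma$ by $(\sigma-\alpha)^+$ if $i=I+1$.
- Then, at every step, increase $\delta_l$ by $\Delta_l/(2Mi^3)$ for $l<i$, and by $\omega_l$ for $i\le l\le I$.

Fix $l\le I$. The stage splits into groups, each consisting of one pulse of level greater than $l$ followed by a copy of $\Omega_{l+1}$. The first pulse of a group increases $\delta_l$ by at most $4\Delta_l$. During the copy of $\Omega_{l+1}$, the increases total at most $\omega_le^{l^{3/2}}\le1$, and there are $l^3$ truncated decreases by $1/M$.

Suppose $\delta_l\le1$ at the start of a group. Since $l^3/M>4\Delta_l+2$, one of these decreases reaches zero, and $\delta_l\le1$ at the end of the group. By induction, this holds for every group, and always $0\le\delta_l\le4\Delta_l+2\le5\Delta_l$. In particular,

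$$|\log Z_l(n)-\log Z_{l'}(n)|\le100|l^3-l'^3|.$$

Assume that $X_l\le Z_l$ for all $l$, from the start of the stage up to time $n$, and that $\|z_{n+1}\|\le1$. By (3.1) and (3.5),

$$X_l(n+1)\le|1-h_nt_l|\,X_l(n)+\omega_lZ_l(n). \tag{3.8}$$

We check that $X_l(n+1)\le Z_l(n+1)$. Let $i$ be the level of the current pulse. For $l\le I$ the cases are as follows.

| Case | Upper bound for $\lvert1-h_nt_l\rvert$ | Lower bound for $\log\frac{Z_l(n+1)}{Z_l(n)}$ |
|---|---|---|
| $l<i$, first step | $e^{2(i^3-l^3)}$ | $3(i^3-l^3)-1$ |
| $l<i$, later step | $1$ | $\frac{i^3-l^3}{2Mi^3}\ge\frac1{2M(l+1)}\ge\omega_l$ |
| $l=i$, first step | $1-1/M$ | $\omega_l-1/M$ |
| all other cases | $1$ | $\omega_l$ |

In each case $Z_l(n+1)\ge(|1-h_nt_l|+\omega_l)Z_l(n)$, as required.

For $I<l\le L$, let $m$ be the first step of the current cycle. All steps $n'$ of the cycle satisfy $0\le h_{n'}t_l\le1$, and $h_m\ge\Theta_k/M$. Iterating (3.8) gives

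$$X_l(n+1)\le\Big(1-\frac{\Theta_kt_l}{M}+e^{k^{3/2}}\omega_l\Big)Z_l(m)\le(1-\alpha)Z_l(m)\le Z_l(n+1).$$

The second inequality holds because $\Theta_kt_l/\omega_l=\Theta_ke^{-1.01l^3}\ge e^{0.1k^3}$. Finally, for $l>L$ we have $X_l(n+1)\le1\le Z_l(n+1)$.

The comparison holds at time $0$, because $z_0\in W_{a(2k_0)}$ has no coordinates with $l\le L$. It also passes from each stage to the next. Indeed,

$$R_k\alpha\ge\frac1{2M}\exp\big(2a(k)^3-2L^3-k^2\big)\ge k^3,$$

so at the end of stage $k$ we have $\sigma=0$ and $Z_l\le\exp(k-100(L^3-l^3)^+)$. This is smaller than the initial $Z_l$ of stage $k+1$, since $L^3$ increases by only $O(k^2)$.

For $l\le0.9k$ we conclude that

$$\log X_l(n)\le k^3+5(0.8k)^3-100(0.95^3-0.9^3)k^3\le-9k^3.$$

This proves (3.7).

*Step 4. We show that the orbit follows the vectors $v_k$.* For a step $n$ of stage $k$, consider the inequalities

$$h_n\|Tz_n\|_G+g_n\|Fz_n\|_G\le e^{-k^3/3}\|z_n\|_G,\qquad G\in\{T,F\}. \tag{3.9}$$

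Suppose that they hold at all steps before a given step $N$. We prove that $\|z_n\|\le1$ for $n\le N$, and that $\langle z_N,v_k\rangle\ge\frac12$ if $N$ belongs to stage $k$. All times in this part of the proof are at most $N$.

Put $G_n=h_nT+g_nF$. For $n<N$, (2.2) and (3.9) give

$$\|G_nz_n\|^2\le2h_n^2\|Tz_n\|^2+2g_n^2\|Fz_n\|^2\le\langle G_nz_n,z_n\rangle.$$

Hence

$$\|z_{n+1}\|^2\le\|z_n\|^2-\langle G_nz_n,z_n\rangle,\qquad\sum_{n<N}\langle G_nz_n,z_n\rangle\le1. \tag{3.10}$$

Moreover, a step of stage $k$ changes $\|z_n\|_G$ by a factor within $1\pm e^{-k^3/3}$, and a pulse of that stage has at most $2Mk^3$ steps. So (iii) holds up to time $N$.

A unit vector $w\in V_k$ satisfies $\langle G_nw,w\rangle\le\Theta_kt_{a(k)}+Mf_{b(k)}=(1+M)f_{b(k)}$ during stage $k$. The sum of these numbers over the stage is at most $R_ke^{k^{3/2}}(1+M)f_{b(k)}\le e^{-k^2/2}$. By (2.2), (3.10) and the Cauchy–Schwarz inequality for sums,

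$$\|P_{V_k}(z_n-z_m)\|\le e^{-k^2/4} \tag{3.11}$$

for any two times $m,n$ of stage $k$, including its end.

Now suppose that stage $k$ has been completed. By (3.10), one of its $R_k$ cycles contributes at most $1/R_k$ to the sum. Let $m$ be the first step of that cycle. Definition 3.1 and (iii) give

$$\|z_m\|_T^2\le\frac{M}{R_k\Theta_k}\le Me^{k^2}t_{a(k)},\qquad\|z_m\|_F^2\le\frac2{R_k}\le2e^{k^2}f_{b(k)}.$$

The ratios $t_{a(k)}/t_{a(k)-1}$ and $f_{b(k)}/f_{b(k)-1}$ are at most $e^{-2.5k^2}$. Thus $z_m$ is within $e^{-k^2/2}$ of each of $W_{a(k)}$ and $W'_{b(k)}$.

Every index $l$ missing from the right side of (3.4) is less than $2k$, and $\varphi_l$ vanishes on one of these two subspaces. So (3.3) yields

$$\operatorname{dist}(z_m,V_k)\le4k^2e^{-k^2/2}\le e^{-k^2/4}.$$

At the end $n$ of the stage, (3.10) and (3.11) then give

$$\operatorname{dist}(z_n,V_k)^2=\|z_n\|^2-\|P_{V_k}z_n\|^2\le\operatorname{dist}(z_m,V_k)^2+2e^{-k^2/4}\le4e^{-k^2/4}.$$

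Let $n_k$ be the first step of stage $k$. By (3.4), $P_{V_k}v_{k+1}=\langle v_k,v_{k+1}\rangle v_k$. Using (3.2) and (3.11), we get

$$\langle z_{n_{k+1}},v_{k+1}\rangle\ge\langle v_k,v_{k+1}\rangle\langle z_{n_{k+1}},v_k\rangle-2e^{-k^2/8}\ge\langle z_{n_k},v_k\rangle-4k^{-4/3}.$$

The initial inner product is $1$, and $\sum_k4k^{-4/3}\le\frac14$. One more application of (3.11), in the stage $k$ containing $N$, gives $\langle z_N,v_k\rangle\ge\frac12$.

*Step 5. We prove (3.9) by induction.* Suppose that it holds before the step $N$ of stage $k\in J_j$. Let $(G,w_l)$ be as in (3.6). The vector $v_k$ is a combination of the $w_l$ with $l<(j+3)^3$, so Step 4 gives

$$\|z_N\|_G\ge\tfrac12\,t_{(j+3)^3}^{1/2}\ge e^{-2k^3}.$$

Expand $z_N$ in the basis $\{w_l\}$. The vectors $w_l$ with $l\le0.89k$ lie in the span of the $u_l$ with $l\le0.9k$. By (3.7), that part of the expansion has norm at most $e^{-8k^3}$. For the other terms we use (3.6) and $|\langle z_N,w_l\rangle|\,\|w_l\|_G\le\|z_N\|_G$. The left side of (3.9) at $N$ is therefore at most

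$$(\Theta_k+M)e^{-8k^3}+\|z_N\|_G\sum_{l>0.89k}\big(\Theta_ke^{-2l^3}+Me^{-l^3}\big)e^{O(l^{8/3})}.$$

Since $2(0.89)^3-1>0.4$ and $(0.89)^3>0.7$, this is at most $e^{-k^3/3}\|z_N\|_G$.

Hence (3.9) holds for all $n$, which gives (ii) and (iii). Assertion (i) follows from Step 4, (3.7) and (3.10). □

## 4 Counterexamples for the relaxed algorithms

In the algorithms, the coefficients of (3.1) are determined by the current point. We now add a scalar coordinate whose initial value makes them admissible. Its evolution is found by solving a recursion backward in time.

Throughout this section, for $0<\theta<1$ we put

$$\beta=1-\theta,\qquad K=\frac{26}{\beta^2\theta^2},\qquad M=\frac{4K}{\beta^4}.$$

**Lemma 4.1** *Let $p\ge0$ be an integer, let $h\ge1$, and let $d_0,\dots,d_{p+1}>0$ satisfy $d_0/4\le d_n\le4d_0$. Put $s_{p+1}=(d_{p+1}/(h-\theta))^{1/2}$, and define $s_p,\dots,s_0>0$ by*

$$\beta s_n-\frac{d_n}{s_n}=s_{n+1}\quad(1\le n\le p),\qquad\frac{d_0}{s_0}-\beta s_0=s_1.$$

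*Then the numbers $\hat h_n=\theta+d_n/s_n^2$ ($0\le n\le p$) depend continuously on the data and satisfy $|1-\hat h_n|s_n=s_{n+1}$. Moreover,*

$$\theta<\hat h_n<1\quad(1\le n\le p),\qquad\hat h_0>1,\qquad\tfrac14\beta^{2-2p}\le\hat h_0\le K\beta^{-2p}.$$

*Proof* The map $s\mapsto\beta s-d/s$ is an increasing bijection of $(0,\infty)$ onto $\mathbb R$, and its inverse is jointly continuous in its argument and in $d>0$. Also $(1-\hat h_n)s_n=\beta s_n-d_n/s_n$. This proves everything except the last two bounds.

By scaling, we may assume that $d_0=1$. For $1\le n\le p$ we have $s_n>\sqrt{d_n/\beta}\ge\frac12$, and therefore $s_{n+1}\le\beta s_n\le s_{n+1}+2$. Since $s_{p+1}\le2/\sqrt\beta$,

$$s_1\le2\beta^{-p}(\beta^{-1/2}+\theta^{-1})\le\frac{4\beta^{-p}}{\beta\theta},\qquad\text{and}\qquad s_1\ge\tfrac12\beta^{1-p}\ \text{ if }p\ge1.$$

Next, $\beta s_0<1$, so $s_1\le1/s_0\le s_1+1$. Thus $s_1^2\le\hat h_0\le1+(s_1+1)^2$, which gives the bounds. For $p=0$ the lower bound follows from $\hat h_0>1$. □

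**Theorem 4.2** *Consider either (1.3) with a given $\gamma>0$, or (1.4) with a given $\tau\in(0,1)$. There is an SEP in separable Hilbert spaces with*

$$c(x)=\|Dx\|^2,\qquad q(y)=\|y\|^2,\qquad B=0,$$

*where $D$ and $A$ are compact linear operators, such that the stepsize condition holds and $(0,0)$ is the only solution. For a suitable starting point, the iterates satisfy $y_n=0$, $x_n\rightharpoonup0$, and $\|x_n\|\ge\frac12$ for all $n$.*

*Proof* For (1.3), put $\theta=\frac12$, $\chi=1$, $\lambda=\gamma$ and $\mu=\frac12$. For (1.4), put $\theta=\tau/2$, $\chi=0$, $\lambda=\tau$ and $\mu=1-\tau$. Take $H,T,F,z_0$ and $\{\Lambda_r\}$ from Proposition 3.2. Let $H_1=\mathbb R\times H$, $H_2=\mathbb R$, $H_3=H$, and

$$D(\varepsilon,z)=(\varepsilon,T^{1/2}z),\qquad A(\varepsilon,z)=\lambda^{-1/2}F^{1/2}z.$$

The stepsize condition holds because $\lambda\|A\|^2=\|F\|<\mu$. The only solution is $(0,0)$, and $y_0=0$ gives $y_n=0$ for all $n$.

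*Step 1. We define a set of admissible sequences.* Let $p_r$ be the largest integer with $K\beta^{-2p_r}\le\Lambda_r$. Since $\Lambda_r\ge M$, we have $p_r\ge1$. Furthermore,

$$\frac{\Lambda_r}M\le\frac14\beta^{2-2p_r},\qquad2(p_r+1)\le\frac2\theta\log\Lambda_r\le M\log\Lambda_r. \tag{4.1}$$

Give the $r$th pulse $p_r+1$ steps, and let $g_n=1$. Let $\mathcal X$ be the set of sequences $\{h_n\}$ with $h_n\in[\Lambda_r/M,\Lambda_r]$ at the first step of the $r$th pulse and $h_n\in[\theta,1]$ at all other steps. Every such sequence is admissible.

For $\{h_n\}\in\mathcal X$, solve (3.1) and put

$$d_n=\theta\|z_n\|_T^2-h_n\|Tz_n\|^2-\chi\langle Tz_n,Fz_n\rangle. \tag{4.2}$$

By (2.2) and Proposition 3.2(ii), $d_n$ lies between $\frac23\theta\|z_n\|_T^2$ and $\frac43\theta\|z_n\|_T^2$. Hence $d_n>0$. By (iii), $d_n\le4d_m$ whenever $m,n$ lie in the same pulse or in adjacent pulses.

*Step 2. We find a fixed point.* For a pulse with steps $m,\dots,m+p_r$, apply Lemma 4.1 to $d_m,\dots,d_{m+p_r+1}$ and $h=h_{m+p_r+1}$. Doing so for every pulse defines a new sequence $\{\hat h_n\}$, which belongs to $\mathcal X$ by (4.1). Each $\hat h_n$ is a continuous function of finitely many coordinates of $\{h_n\}$. By Lemma 2.1, there is a sequence with $\hat h_n=h_n$ for all $n$.

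For this sequence, the terminal value of $s$ used in each pulse equals the initial value computed in the next pulse. We therefore have positive numbers $s_n$ with

$$(h_n-\theta)s_n^2=d_n,\qquad s_{n+1}=|1-h_n|s_n\qquad(n\ge0).$$

Put $\varepsilon_0=s_0$ and $\varepsilon_{n+1}=(1-h_n)\varepsilon_n$. Then

$$(h_n-\theta)\varepsilon_n^2=d_n. \tag{4.3}$$

*Step 3. We verify that $x_n=(\varepsilon_n,z_n)$ is an orbit.* Write $\hat T=D^*D$ and $\hat F=\lambda A^*A$, so that $\hat Tx_n=(\varepsilon_n,Tz_n)$ and $\hat Fx_n=(0,Fz_n)$. By (3.1), (4.2) and (4.3),

$$x_{n+1}=x_n-\hat Fx_n-h_n\hat Tx_n,\qquad h_n=\frac{\theta c(x_n)-\chi\langle\hat Tx_n,\hat Fx_n\rangle}{\|\hat Tx_n\|^2}>0.$$

The only subgradient of $c$ at $x_n$ is $2\hat Tx_n$. If $\chi=1$ and $\theta=\frac12$, then (2.1) gives $x_{n+1}=P_{C_n}(x_n-\hat Fx_n)$, which is (1.3). If $\chi=0$ and $\theta=\tau/2$, it gives $h_n\hat Tx_n=\tau(x_n-P_{C_n}x_n)$, which yields (1.4).

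It remains to see that $\varepsilon_n\to0$. At the first step of a pulse, (4.3) gives $\varepsilon_{n+1}^2\le h_nd_n$, and $h_nd_n\to0$ by Proposition 3.2(i). At all other steps, $|\varepsilon_{n+1}|\le|\varepsilon_n|$. Thus $\varepsilon_n\to0$, and Proposition 3.2(i) gives the conclusion. □

With a second scalar coordinate, the same construction applies to alternating subgradient projections.

**Theorem 4.3** *For every $\rho\in(0,2)$, there exist continuous nonnegative quadratic forms $c,q$ on a separable Hilbert space and a point $x_0$ such that the sequence $x_{n+1}=U_qU_cx_n$ defined by (1.5) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge\frac12$ for all $n$.*

*Proof* Put $\theta=\rho/2$ and $\mu=\frac12$. Take the data of Proposition 3.2, and define $p_r$ as above. On $\mathbb R^2\times H$, let

$$c(\varepsilon,\varepsilon',z)=\varepsilon^2+\|z\|_T^2,\qquad q(\varepsilon,\varepsilon',z)=\varepsilon'^2+\|z\|_F^2.$$

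For $\{h_n\}\in\mathcal X$ and $\{g_n\}\in[1,M]^{\mathbb N}$, consider

$$z_{2n+1}=z_{2n}-h_nTz_{2n},\qquad z_{2n+2}=z_{2n+1}-g_nFz_{2n+1}.$$

This is (3.1) with coefficients $(h_0,0),(0,g_0),(h_1,0),(0,g_1),\dots$. By (4.1), they are admissible, with pulses of $2(p_r+1)$ steps. Put

$$d_n=\theta\|z_{2n}\|_T^2-h_n\|Tz_{2n}\|^2,\qquad d'_n=\theta\|z_{2n+1}\|_F^2-g_n\|Fz_{2n+1}\|^2.$$

As before, both sequences are positive, and each varies by a factor of at most $4$ over two adjacent pulses.

Define $\{\hat h_n\}$ as in the previous proof. Define $\hat g_n$ by applying Lemma 4.1 with $p=0$ to $d'_n,d'_{n+1}$ and $h=g_{n+1}$. Then $1<\hat g_n\le K\le M$. So we have a continuous self-map of $\mathcal X\times[1,M]^{\mathbb N}$. At a fixed point we obtain, as before, scalars with

$$\varepsilon_{n+1}=(1-h_n)\varepsilon_n,\quad(h_n-\theta)\varepsilon_n^2=d_n,\qquad\varepsilon'_{n+1}=(1-g_n)\varepsilon'_n,\quad(g_n-\theta)\varepsilon_n'^2=d'_n.$$

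These identities say that

$$U_c(\varepsilon_n,\varepsilon'_n,z_{2n})=(\varepsilon_{n+1},\varepsilon'_n,z_{2n+1}),\qquad U_q(\varepsilon_{n+1},\varepsilon'_n,z_{2n+1})=(\varepsilon_{n+1},\varepsilon'_{n+1},z_{2n+2}).$$

Again $\varepsilon_n\to0$, and $\varepsilon_{n+1}'^2\le g_nd'_n\to0$. Hence $x_n=(\varepsilon_n,\varepsilon'_n,z_{2n})$ has the required properties. □

**Remark 4.4** The failure is caused by the relaxation alone. In Theorem 4.3 the two level sets are orthogonal lines, so exact projections reach the solution in two steps. The orbit of (1.3) in Theorem 4.2 is also an orbit of Yang's relaxed CQ algorithm [21] for the constraints $\|Dx\|^2\le0$ and $\|Ax\|\le0$, because the relaxed projection of $Ax_n$ for the function $\|\cdot\|$ is $0$. The starting points are specially chosen, and we make no claim about typical ones.

## 5 A strongly convergent algorithm for symmetric problems

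The long steps in Section 4 occur when the subgradient is very small. We now exclude small denominators. In this section, $c$ and $q$ are continuous and convex, and we assume the following.

(A1) There is a solution $(x^*,y^*)$ of (1.1) such that $c(2x^*-x)=c(x)$ and $q(2y^*-y)=q(y)$ for all $x,y$.

(A2) The operators $\partial c$ and $\partial q$ are bounded on bounded sets.

The problems in Theorem 4.2 satisfy both assumptions.

**Algorithm 5.1** Choose $\kappa\ge0$, a point $(x_0,y_0)$, and $\tau>0$ with $\nu:=\tau(1+\max(\|A\|^2,\|B\|^2))<1$. Given $(x_n,y_n)$, take $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(y_n)$, and set

$$p_n=\frac{c(x_n)^+}{\|\xi_n\|^2+\kappa}\,\xi_n,\qquad p'_n=\frac{q(y_n)^+}{\|\eta_n\|^2+\kappa}\,\eta_n,$$

$$\begin{cases}x_{n+1}=x_n-\tau[p_n+A^*(Ax_n-By_n)],\\ y_{n+1}=y_n-\tau[p'_n-B^*(Ax_{n+1}-By_n)].\end{cases}$$

Here $0/0=0$. For $\kappa=0$ this is (1.4).

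**Theorem 5.2** *Assume (A1) and (A2). If $\kappa>0$, then Algorithm 5.1 converges strongly to a solution of (1.1). The same holds for $\kappa=0$ if each of $c,q$ is either negative at its center of symmetry or equal to the distance function of its level set.*

*Proof* After a translation, $(x^*,y^*)=(0,0)$. Put $w_n=(x_n,y_n)$, $r_n=Ax_n-By_n$ and $r'_n=Ax_{n+1}-By_n$. We use the inner product

$$[(x,y),(x',y')]=\langle x,x'\rangle-\tau\langle Ax,Ax'\rangle+\langle y,y'\rangle,$$

whose norm is equivalent to the usual one. Then $\Gamma_n=[w_n,w_n]$ is the Lyapunov function used in [22].

*Step 1. The residuals are summable.* Since $\langle\xi_n,x_n\rangle\ge c(x_n)-c(0)\ge c(x_n)$,

$$\langle p_n,x_n\rangle\ge\frac{(c(x_n)^+)^2}{\|\xi_n\|^2+\kappa}\ge\|p_n\|^2, \tag{5.1}$$

and likewise for $p'_n$. Expanding the squares gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-2\tau\langle p_n,x_n\rangle-2\tau\langle r_n,Ax_n\rangle+\tau\nu(\|p_n\|^2+\|r_n\|^2),$$

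$$\|y_{n+1}\|^2\le\|y_n\|^2-2\tau\langle p'_n,y_n\rangle+2\tau\langle r'_n,By_n\rangle+\tau\nu(\|p'_n\|^2+\|r'_n\|^2).$$

We add these inequalities and use (5.1) together with the identity

$$2\langle r_n,Ax_n\rangle-2\langle r'_n,By_n\rangle=\|r_n\|^2+\|r'_n\|^2+\|Ax_n\|^2-\|Ax_{n+1}\|^2.$$

The result is

$$\Gamma_{n+1}\le\Gamma_n-\tau(1-\nu)E_n,\qquad E_n:=\langle p_n,x_n\rangle+\langle p'_n,y_n\rangle+\|r_n\|^2+\|r'_n\|^2.$$

Thus $\{\Gamma_n\}$ converges, $\{w_n\}$ is bounded, and $\sum E_n<\infty$. By (A2) and (5.1), there is a constant $K_1$ with

$$(c(x_n)^+)^2+(q(y_n)^+)^2\le K_1E_n. \tag{5.2}$$

*Step 2. We use the symmetry.* There is $\kappa_0>0$ such that $\|\xi_n\|^2+\kappa\ge\kappa_0$ whenever $c(x_n)>0$. This is clear if $\kappa>0$. If $c$ is a distance function, then $\|\xi_n\|=1$ at these steps. If $c(0)<0$, then $\|\xi_n\|\|x_n\|\ge-c(0)$ at these steps. The same applies to $q$.

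Since $c$ is even, the subgradient inequality at $x_k$, tested at $\pm x_n$, gives

$$|\langle\xi_k,x_n\rangle|\le\langle\xi_k,x_k\rangle+c(x_n)-c(x_k). \tag{5.3}$$

Hence $|\langle p_k,x_n\rangle|\le\langle p_k,x_k\rangle+c(x_k)^+c(x_n)^+/\kappa_0$, and likewise for $p'_k$. From $A(x_k-x_{k+1})=r_k-r'_k$ we obtain

$$[w_k-w_{k+1},w_n]=\tau\big(\langle p_k,x_n\rangle+\langle p'_k,y_n\rangle+\langle r'_k,r_n\rangle\big).$$

In view of (5.2), there is a constant $K_2$ such that

$$|[w_k-w_{k+1},w_n]|\le K_2(E_k+E_n)\qquad\text{for all }k,n.$$

*Step 3. We conclude.* If some $E_n=0$, then $w_n$ is a solution and the sequence is constant from then on. Otherwise, since $E_n\to0$, infinitely many $n$ satisfy $E_n\le E_k$ for all $k<n$. Lemma 2.2, applied with $\{2K_2E_k\}$, gives strong convergence. The limit solves (1.1), by (5.2) and because $r_n\to0$. □

Finally, the presence of a second constraint in Section 4 is necessary.

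**Proposition 5.3** *Let $c$ be continuous, convex and even, with $c(0)\le0$ and $\partial c$ bounded on bounded sets. Then, for $0<\rho<2$, every sequence $x_{n+1}=U_cx_n$ converges strongly to a point of $\{c\le0\}$.*

*Proof* We may assume that $c(x_n)>0$ for all $n$. With $p_n=c(x_n)\xi_n/\|\xi_n\|^2$, inequality (5.1) gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-\rho(2-\rho)\langle p_n,x_n\rangle.$$

Thus $\sum\langle p_n,x_n\rangle<\infty$, and $c(x_n)\to0$ by (5.1). Infinitely many $n$ therefore satisfy $c(x_n)\le c(x_k)$ for all $k<n$. For these $n$, (5.3) gives $|\langle x_k-x_{k+1},x_n\rangle|\le\rho\langle p_k,x_k\rangle$. Lemma 2.2 and the continuity of $c$ complete the proof. □
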